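# Every norm has its SLOPE: aggregation of convex regularizers and oracle inequalities with Lipschitz loss functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of the regularizer $\Psi$ in
$$\hat f\in\operatorname*{argmin}_{f\in F}\Big(\frac1N\sum_{i=1}^N\ell(f(X_i),Y_i)+\lambda\Psi(f)\Big).$$
We prove that any $M$ convex regularizers can be replaced by a single one. At every target and every scale, its local Gaussian complexity is at most a universal constant times the sum of the smallest of the $M$ complexities and $\sqrt{\log(eM)}$. Countable weighted families are allowed, and if the given regularizers are norms, so is the new one. This yields sharp oracle inequalities for convex Lipschitz losses under a Bernstein condition and a subgaussian design, with no tail assumption on the outputs.

We give three applications: 1) every norm has a companion norm which, with $\lambda\sim N^{-1/2}$, matches the complexity obtained by oracle tuning of the original norm, up to an additive iterated logarithm that is unavoidable; 2) one norm attains the optimal rate for matrices that are both sparse and of low rank; 3) every compact smooth manifold has a convex regularizer that recovers its points exactly from few Gaussian measurements.

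## 1 Introduction

A regularized empirical risk minimizer (RERM) requires two choices: a norm and a regularization parameter. Alquier, Cottet and Lecué [1], building on Lecué and Mendelson [15], analyzed RERM for every norm and every Lipschitz loss. Their parameter is proportional to the Gaussian mean width of the unit ball, so it does not depend on the unknown target.

Two of their examples show that this choice has a cost. For the $\ell_1$ norm it gives the rate $s\log(p)/N$ instead of $s\log(ep/s)/N$. They remove this loss by changing the norm to SLOPE [8, 21], which with a fixed parameter does as well as a LASSO tuned with knowledge of $s$ (see also [6]). For a kernel norm the loss is polynomial in $N$. They attribute it in part to regularizing by the norm itself, calibrated by a global complexity, and no replacement norm is proposed.

This raises a question. Does every norm have a companion that stands to it as SLOPE stands to $\ell_1$? More generally, suppose that several convex regularizers are each good at different targets. Is there one convex regularizer that is good at all of these targets?

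Model selection [7] and aggregation [23] give this kind of adaptation, but they leave the class of convex programs. Inside that class, much of the evidence is negative. Combining the norms attached to several structures can be no better than using the best one alone [19]. Separable penalties have slow rates on some designs [26], and the LASSO needs a compatibility condition [5]. Convex penalties can also stay strictly above the Bayes risk [9]. The search for a best convex regularizer is formalized in [22], with answers for specific models.

We answer both questions positively, up to universal constants. The closest positive result that we know of is in Chandrasekaran, Recht, Parrilo and Willsky [10]: a vertex of a vertex-transitive polytope with $M$ vertices is recovered from $O(\log M)$ Gaussian measurements. Their reason is that all normal cones have the same Gaussian measure. We use optimal transport to obtain such a balance without symmetry. The main difficulty is then that each given regularizer may be good on an infinite curved set, and only at a resolution that varies from point to point. Proposition 7.1 overcomes it.

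**Mathematical background and notations.** The data are $N$ i.i.d. copies of a pair $(X,Y)$. Predictors belong to a closed convex subset $F$ of a space $E\subset L_2(P_X)$ of finite dimension $p$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product, and $G$ for a standard Gaussian vector of $E$. The mean width of $H\subset E$ is $w(H)=\mathbb E\sup_{h\in H}\langle G,h\rangle$. The letter $\mathbf C$ denotes a universal constant, which may change from line to line. A *penalty* is a proper lower semicontinuous convex function $E\to\mathbb R\cup\{+\infty\}$.

**Assumption 1.1.** For every $y$, the function $\ell(\cdot,y)$ is convex and $1$-Lipschitz.

Let $f^*$ minimize the risk over $F$. Put $\mathcal L_f(x,y)=\ell(f(x),y)-\ell(f^*(x),y)$ and $\mathcal E(f)=P\mathcal L_f$. This excess risk is finite whatever the law of $Y$. The estimator is
$$\hat f\in\operatorname*{argmin}_{f\in F}\Big(\frac1N\sum_{i=1}^N\ell(f(X_i),Y_i)+\lambda\Psi(f)\Big).\tag{1}$$

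**Proof of concept.** Let $\|\cdot\|$ be any norm on $E$. Define
$$W(f,r)=\frac1r\,w\big(\{h:\ |h|\le r,\ \|f+h\|\le\|f\|\}\big),\qquad \chi=\frac{\max_{|h|=1}\|h\|}{\min_{|h|=1}\|h\|}.$$
The quantity $W(f^*,r)$ is the local complexity faced by a statistician who is told $\|f^*\|$ exactly and minimizes the empirical risk over the ball of that radius.

**Theorem 1.1.** For every norm $\|\cdot\|$ there is a norm $\Psi$, depending only on $\|\cdot\|$ and on the inner product of $E$, with the following property. Grant Assumption 1.1, and Assumptions 2.1 and 2.2 below with $\kappa=1$. Take $\lambda=6c_0L/\sqrt N$, where $c_0$ is the universal constant of Lemma A.4. If $u,r>0$ satisfy
$$r\ge\frac{\mathbf CAL}{\sqrt N}\Big(W(f^*,r)+\sqrt{\log\log(16p\chi)}+u\Big),$$
then, with probability at least $1-2e^{-u^2}$,
$$|\hat f-f^*|\le r\qquad\text{and}\qquad\mathcal E(\hat f)\le r^2/A.$$

The same norm serves for all sample sizes, losses, classes $F$ and targets.

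Section 2 states the general theorems and Sections 3 to 5 apply them. Section 6 discusses their limits. The remaining proofs are in Sections 7 to 9, and auxiliary facts are collected in the appendix.

## 2 Theoretical results

### 2.1 The strategy

To use the results, one lists penalties that are each suited to some targets, bounds their complexities separately, and assigns them weights. Theorem 2.1 turns the list into one regularizer. Theorem 2.2 converts its complexity into a rate.

### 2.2 The Bernstein and subgaussian conditions

Both conditions are those of [1].

**Assumption 2.1.** There are $\kappa\ge1$ and $A>0$ such that $|f-f^*|^{2\kappa}\le A\,\mathcal E(f)$ for all $f\in F$.

**Assumption 2.2.** For all $f,g\in F$, $\|f(X)-g(X)\|_{\psi_2}\le L|f-g|$.

Sufficient conditions for Assumption 2.1 with the logistic, hinge and quantile losses are given in [1, Section 6].

### 2.3 The complexity function

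**Definition 2.1.** For a penalty $\Phi$, a point $f$ with $\Phi(f)<\infty$ and $r>0$, set
$$c_\Phi(f,r)=\frac1r\,\mathbb E\sup_{|h|\le r}\big[\langle G,h\rangle-\Phi(f+h)+\Phi(f)\big].$$
Set $c_\Phi(f,r)=+\infty$ if $\Phi(f)=+\infty$.

Functionals of this type govern constrained and penalized least squares [11, 24]. By Lemma A.1,
$$c_\Phi(f,r)\le\mathbb E\operatorname{dist}(G,\partial\Phi(f)),\tag{2}$$
with equality as $r\to0$ when $\Phi$ is finite. The second moment of this distance is exactly the worst normalized risk, over noise levels, of denoising $f$ with $\Phi$ [18]. Positive values of $r$ also capture approximate sparsity and smooth norms, for which the subdifferential at $f$ is small.

### 2.4 The aggregation theorem

**Theorem 2.1.** Let $(\Phi_m)$ be a finite or countable family of penalties, and let $\pi_m>0$ satisfy $\sum_m\pi_m\le1$. There is a convex function $\Psi:E\to\mathbb R$ such that, for all $f\in E$ and all $r>0$,
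$$c_\Psi(f,r)\le\mathbf C\inf_m\Big[c_{\Phi_m}(f,r)+\sqrt{\log(e/\pi_m)}\Big].$$
If $\Phi_m(sf)=|s|\Phi_m(f)$ for all $m$, $f$ and $s\ne0$, then $\Psi$ can be taken to be a norm.

**Remark 2.1.** No relation between the penalties is assumed, and the constant does not depend on $p$. The logarithmic term is necessary: apply Proposition 3.1 with the convex indicators of the lines through its $M$ points.

### 2.5 Theorem in the subgaussian setting

**Theorem 2.2.** Grant Assumptions 1.1, 2.1 and 2.2. Let $\Psi:E\to\mathbb R$ be convex and let $\lambda=6c_0L/\sqrt N$. If $u,r>0$ satisfy
$$r^{2\kappa-1}\ge2A\lambda\big(c_\Psi(f^*,r)+u\big),\tag{3}$$
then, with probability at least $1-2e^{-u^2}$, every solution of (1) satisfies
$$|\hat f-f^*|\le r\qquad\text{and}\qquad\mathcal E(\hat f)\le r^{2\kappa}/A.$$
For the regularizer of Theorem 2.1, condition (3) holds as soon as, for some $m$,
$$r^{2\kappa-1}\ge\frac{\mathbf CAL}{\sqrt N}\Big(c_{\Phi_m}(f^*,r)+\sqrt{\log(e/\pi_m)}+u\Big).$$

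**Remark 2.2 (Exact recovery).** Suppose that $c_\Psi(f,r)\le a$ for all $r$. By Lemma A.1(iv), the unit vectors in the descent cone of $\Psi$ at $f$ form a set of mean width at most $a$. As in [10, 2], Lemma A.3 then gives exact recovery. If $\sqrt{N-1}>a+u$, then with probability at least $1-e^{-u^2/2}$ the point $f$ is the unique minimizer of $\Psi$ subject to $N$ noiseless standard Gaussian measurements of $f$.

## 3 Application to the choice of the regularization parameter

**Theorem 3.1.** For every norm $\|\cdot\|$ on $E$ there is a norm $\Psi$ such that, for all $f$ and $r$,
$$c_\Psi(f,r)\le\mathbf C\Big(W(f,r)+\sqrt{\log\log(16p\chi)}\Big).$$

Theorem 1.1 follows from Theorems 3.1 and 2.2. By Lemma A.1(iv), $W(f,r)\le c_\Phi(f,r)$ whenever the penalty $\Phi$ is a nondecreasing function of $\|\cdot\|$. So $\Psi$ competes with every multiple of the norm or of its square, even when the multiple is chosen with knowledge of $f$ and $r$.

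**The $\ell_1$ norm.** Let the design be isotropic and let $f^*$ be $s$-sparse, with $s\ge1$. Then $W(f^*,r)^2\le\mathbf Cs\log(ep/s)$ [10] and $\chi=\sqrt p$. The iterated logarithm is absorbed, and we recover the SLOPE rate of [1, Section 3.2].

**Kernel norms.** Let $\|f\|^2=\sum_{j\le p}j^{1/\alpha}f_j^2$ in an orthonormal basis, with $0<\alpha<1$. The width of an intersection of two ellipsoids [1, Section 5] gives
$$W(f,r)^2\le\frac{\mathbf C}{r^2}\sum_j\min\big(\|f\|^2j^{-1/\alpha},r^2\big)\le C_\alpha\big(\|f\|/r\big)^{2\alpha}.$$
For $\kappa=1$, and up to factors depending on $\alpha$, $A$ and $L$, the excess risk is at most
$$\frac{\|f^*\|^{2\alpha/(1+\alpha)}}{N^{1/(1+\alpha)}}+\frac{\log\log(16p)+u^2}{N}.$$
The global calibration of [1] gives $\|f^*\|/\sqrt N$. The first term above is the localized rate that Mendelson and Neeman [17] obtained, up to logarithms, for the quadratic loss with a non-homogeneous penalty.

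The iterated logarithm cannot be removed in general.

**Proposition 3.1.** For each $M\ge3$ there are a norm on $\mathbb R^{M+1}$ with $\log\chi\le\mathbf CM\log M$ and points $t_1,\dots,t_M$ such that $W(t_j,r)\le\mathbf C$ for all $j$ and $r$, while every finite convex $\Psi$ satisfies
$$\max_j\sup_{r>0}c_\Psi(t_j,r)\ge\mathbf C^{-1}\sqrt{\log M}-1.$$

## 4 Application to sparse low-rank matrices

Let $E=\mathbb R^{d_1\times d_2}$ with an isotropic design, so that $|\cdot|$ is the Frobenius norm.

**Theorem 4.1.** There is a norm $\Psi$ on $E$ with the following property. If $f$ has rank $k\ge1$, $s_1$ nonzero rows and $s_2$ nonzero columns, then $c_\Psi(f,r)^2\le\mathbf CD(f)$ for all $r$, where
$$D(f)=k(s_1+s_2)+s_1\log\frac{ed_1}{s_1}+s_2\log\frac{ed_2}{s_2}.$$

*Proof.* Let $I$ and $J$ be nonempty sets of $s_1$ rows and $s_2$ columns, and put $\theta=\sqrt{s_1}+\sqrt{s_2}$. Let $\Phi_{I,J}$ be $\theta$ times the nuclear norm on matrices supported in $I\times J$, and $+\infty$ elsewhere. Give it the weight $2^{-s_1-s_2}\binom{d_1}{s_1}^{-1}\binom{d_2}{s_2}^{-1}$.

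Let $f$ be supported in $I\times J$, with compact singular value decomposition $U\Delta V^\top$. Then $\partial\Phi_{I,J}(f)$ contains every matrix $\theta UV^\top+Z+Z'$ in which $Z'$ vanishes on $I\times J$, and $Z$ is supported in $I\times J$ with $U^\top Z=0$, $ZV=0$ and $\|Z\|_{\rm op}\le\theta$. The operator norm of a standard Gaussian $s_1\times s_2$ matrix exceeds $\theta+u$ with probability at most $e^{-u^2/2}$. Hence
$$\mathbb E\operatorname{dist}(G,\partial\Phi_{I,J}(f))^2\le k(s_1+s_2)+k\theta^2+2\min(s_1,s_2)\le4k(s_1+s_2).$$
Apply (2) and Theorem 2.1. ∎

For $\kappa=1$, Theorem 2.2 gives $\mathcal E(\hat f)\le\mathbf CAL^2(D(f^*)+u^2)/N$. Remark 2.2 gives exact recovery from $\mathbf CD(f^*)$ measurements. The order $D$ is minimax in Gaussian denoising [25], and combinations of the usual norms cannot reach it in general [19]. The guarantees for the norms designed for this problem in [20] concern rank one and depend on the sizes of the nonzero entries.

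**Remark 4.1.** Linear models are the simplest case of Theorem 2.1, because the convex indicator of a subspace $S$ has complexity at most $\sqrt{\dim S}$ on $S$. Taking the spans of all subsets of a dictionary of size $d$ gives complexity $\mathbf C\sqrt{s\log(ed/s)}$ at $s$-sparse targets, for any known covariance. This does not conflict with [5, 26], since the resulting norm need not be separable.

## 5 Application to smooth manifolds

Let $\mathcal M\subset E$ be a compact $C^2$ submanifold without boundary, of dimension $d\ge1$ and reach $\tau>0$. We use only the inequality
$$\operatorname{dist}(t'-t,T_t\mathcal M)\le|t'-t|^2/(2\tau)\qquad(t,t'\in\mathcal M)$$
of [13, Theorem 4.18].

**Theorem 5.1.** If $\mathcal M$ is covered by $M$ balls of radius $\tau/\sqrt p$, there is a finite convex $\Psi$ with $c_\Psi(t,r)^2\le\mathbf C(d+\log M)$ for all $t\in\mathcal M$ and $r>0$.

*Proof.* Put $\theta=\sqrt p/\tau$. For each center $z$ of the cover, let
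$$\Phi_z(f)=\sup\big\{\theta|t-z|^2+\langle2\theta(t-z)+y,f-t\rangle:\ t\in\mathcal M,\ y\perp T_t\mathcal M,\ |y|\le2\sqrt p\big\}.$$
At $f=t'\in\mathcal M$, the expression in braces equals
$$\theta|t'-z|^2-\theta|t'-t|^2+\langle y,t'-t\rangle\le\theta|t'-z|^2,$$
with equality when $t'=t$. So each slope $2\theta(t-z)+y$ belongs to $\partial\Phi_z(t)$. If $|t-z|\le\tau/\sqrt p$, then (2) gives
$$c_{\Phi_z}(t,r)\le2+\sqrt d+\mathbb E(|G|-2\sqrt p)_+\le3+\sqrt d.$$
Apply Theorem 2.1 with uniform weights. ∎

Thus a convex program recovers each point of $\mathcal M$ exactly from $\mathbf C(d+\log M)$ Gaussian measurements. This number has the same form as the embedding bound of Baraniuk and Wakin [4].

## 6 Discussion

Up to universal constants, local Gaussian complexity cannot distinguish a single convex regularizer from a selection among many. Lower bounds for particular families of penalties should therefore not be read as statistical limits of convexity.

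Theorem 2.1 is an existence theorem, and we do not claim that $\Psi$ can be evaluated in polynomial time. The regularizer depends on the covariance of the design. The comparison is between complexity functions, which bound the risk but need not equal it at a given sample size. Finally, we do not treat the bounded framework of [1], in which Rademacher complexities replace Gaussian ones.

## 7 Proof of Theorem 2.1

### 7.1 A statement on average

The following proposition is the core of the proof. Its penalty $\Theta$ depends only on a prior. It is good on every substantial part of that prior on which some other penalty is good.

**Proposition 7.1.** There is a universal constant $C_0$ with the following property. For every probability $\mu$ with finite support $\Sigma\subset E$, there is a penalty $\Theta$, finite on $\Sigma$, such that
$$\int c_\Theta(t,r(t))\,d\nu(t)\le C_0a$$
whenever $a\ge1$, $\nu$ is a probability with $\nu\le e^{a^2}\mu$, and some penalty $\Phi$ and radii $r(t)>0$ satisfy $c_\Phi(t,r(t))\le a$ on the support $\Sigma'$ of $\nu$.

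*Proof.* **Construction of $\Theta$.** Let $\rho$ be uniform on $[1/4,1/2]$ and independent of $G$, and let $V_0=\sqrt{1+\rho^2}\,G$. We transport the law of $V_0$ to $\mu$ in the classical way [3]. The function
$$\psi\in\mathbb R^\Sigma\longmapsto\mathbb E\max_{t\in\Sigma}\big(\langle V_0,t\rangle-\psi(t)\big)+\sum_t\mu(t)\psi(t)$$
is differentiable and is unchanged when a constant is added to $\psi$. When $\min\psi=0$, it is at least $\sum_t\mu(t)\psi(t)$. It therefore has a minimizer $\psi$.

Let $T(g)$ be the maximizer of $\langle g,t\rangle-\psi(t)$ over $\Sigma$, which is unique outside finitely many hyperplanes. The first order condition says that $T(V_0)$ has law $\mu$. Let $\Theta_0$ be the Legendre transform of $g\mapsto\max_t(\langle g,t\rangle-\psi(t))$. It is finite on $\Sigma$, and
$$g\in\partial\Theta_0(T(g)).\tag{4}$$
We take $\Theta=\frac52\Theta_0$.

**Auxiliary variables.** Fix $a,\nu,\Phi,r(\cdot)$ and put $n=\lceil1300a^2\rceil$. Take the following independent variables:

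- standard Gaussian vectors $G_1,G_2$ in $E$;
- a standard Gaussian matrix $\Gamma:\mathbb R^n\to E$;
- a vector $x\in\mathbb R^n$ whose direction is uniform and whose length is independent of it and uniform on $[1/4,1/2]$.

Then $V=G_1+\Gamma x$ has the law of $V_0$. Put $t=T(V)$ and $r=r(t)$. Let $\mathbb Q$ have density $\nu(t)/\mu(t)\le e^{a^2}$ with respect to the original probability, so that $t$ has law $\nu$ under $\mathbb Q$.

Call a configuration $(G_1,G_2,\Gamma,x)$ *admissible* if $1/4\le|x|\le1/2$ and the maximizer $T(V)$ is unique and belongs to $\Sigma'$. This holds $\mathbb Q$-almost surely.

Write $\mathbf M=(G_1,\Gamma):\mathbb R^{n+1}\to E$ and $\alpha=(1,x)$, so that $V=\mathbf M\alpha$. Let $\mathbf M_0$ be the restriction of $\mathbf M$ to $\alpha^\perp$. Since the density of $\mathbb Q$ depends only on $V$, we have:

> (I) Under $\mathbb Q$, the vector $G_2$ is standard Gaussian and independent of $(V,x)$. Given $(V,x,G_2)$, the matrix $\mathbf M_0$ is standard Gaussian. So is the restriction of $\Gamma$ to $x^\perp$, because $\{0\}\times x^\perp\subset\alpha^\perp$.

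For $s\in\Sigma'$ and $g\in E$, define
$$D(s,g)=\max_{s'\in\Sigma'}\big[\langle g,s'-s\rangle-4\Phi(s')+4\Phi(s)\big]\ge0.$$
Let $x'$ be the minimizer of least norm of $D(t,2G_2+\Gamma x')$ over $|x'|\le1$. Set
$$y=2G_2+\Gamma x',\qquad\varepsilon=D(t,y),\qquad v=x+x'.$$
Note that $x'$ depends only on $(t,G_2,\Gamma)$. All these functions of the configuration are semialgebraic, so no measurability question arises.

**Step 1: the defect $\varepsilon$ is small.** We show that
$$\mathbb Q(\varepsilon\le22ar\mid t)\ge0.8.\tag{5}$$
Put $\delta_\Phi(h)=\Phi(t+h)-\Phi(t)$. Write the maximum over $\Sigma'$ as a maximum over probability vectors, exchange it with the minimum over $x'$, and use the convexity of $\Phi$. This gives
$$\varepsilon\le\sup_{h\in E}K(h),\qquad K(h)=2\langle G_2,h\rangle-|\Gamma^\top h|-4\delta_\Phi(h).$$

By (I) and Markov's inequality, with conditional probability at least $0.9$ we have $\langle G_2,h\rangle-\delta_\Phi(h)\le10ar$ for all $|h|\le r$. On that ball $\delta_\Phi\ge-ar$, by Lemma A.1(iii). Hence
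$$K(h)\le20ar-2\delta_\Phi(h)-|\Gamma^\top h|\le22ar-|\Gamma^\top h|\qquad(|h|\le r).\tag{6}$$

By Lemma A.1(iv), the set $H=\{h:|h|=r,\ \delta_\Phi(h)\le10ar\}$ has mean width at most $11ar$. Apply Lemma A.3 to the restriction of $\Gamma$ to $x^\perp$. With conditional probability at least $0.9$,
$$\inf_{h\in H}|\Gamma^\top h|\ge r\big(\sqrt{n-2}-11a-3\big)>22ar.$$

When both events hold, $K<0$ on the sphere of radius $r$: use the first bound of (6) outside $H$ and the second on $H$. Since $K$ is concave and $K(0)=0$, it is also negative outside the ball. Thus $\sup K\le22ar$, which proves (5).

**Step 2: a change of variables.** Fix $(G_1,G_2,\Gamma)$. We claim that $x\mapsto v$ is injective on admissible configurations.

Take two such configurations, and mark the quantities of the second with a tilde. Adding the optimality conditions $D(t,y)\le D(t,\tilde y)$ and $D(\tilde t,\tilde y)\le D(\tilde t,y)$ gives $\langle y-\tilde y,t-\tilde t\rangle\ge0$. If $t\ne\tilde t$, uniqueness of the maximizers gives $\langle V-\tilde V,t-\tilde t\rangle>0$. On the other hand,
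$$V+y=G_1+2G_2+\Gamma v.\tag{7}$$
Therefore $v=\tilde v$ forces $t=\tilde t$, then $x'=\tilde x'$, and then $x=\tilde x$.

The map $x\mapsto v$ is a translation on each of the finitely many sets where $t$ is constant. Being injective, it preserves Lebesgue measure. The density of $x$ is at most $4^n/\operatorname{vol}(B_2^n)$, and $|v|\le3/2$. Consequently,
$$\operatorname{Law}_{\mathbb Q}(G_1,G_2,\Gamma,v)\le6^ne^{a^2}\,\mathbb P_0,\tag{8}$$
where $\mathbb P_0$ is the product of the three standard Gaussian laws and the uniform law on $\frac32B_2^n$.

**Step 3: a nearly reflected configuration.** Put
$$U=\frac{G_1+2G_2}{\sqrt5},\qquad Z=\frac{2G_1-G_2}{\sqrt5},\qquad\xi=(U,\Gamma,v).$$
Under $\mathbb P_0$, the vector $Z$ is standard Gaussian and independent of $\xi$. By Step 2, an admissible configuration is determined by $(\xi,Z)$.

For an admissible configuration, define
$$\eta=\inf|Z+\tilde Z|,$$
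where the infimum is over admissible configurations with $\tilde\xi=\xi$ and $\tilde\varepsilon\le\varepsilon$. For each fixed $\xi$, apply Lemma A.2 to the set of admissible values of $Z$ and to the function $\varepsilon$. Together with (8), this gives $\mathbb Q(\eta>u)\le2\cdot6^ne^{a^2}e^{-u^2/8}$. Hence
$$\mathbb E_{\mathbb Q}\,\eta\le\mathbf Ca.\tag{9}$$

**Step 4: the reflected configuration supplies an approximate subgradient.** This step is deterministic. Fix an admissible configuration. Choose a second one with $\tilde\xi=\xi$, $\tilde\varepsilon\le\varepsilon$ and $|Z+\tilde Z|\le\eta+1$.

By (7), $V+y=\tilde V+\tilde y$. The definition of $D$ therefore gives
$$\langle V-\tilde V,t-\tilde t\rangle=\langle y,\tilde t-t\rangle+\langle\tilde y,t-\tilde t\rangle\le\varepsilon+\tilde\varepsilon\le2\varepsilon.$$
Put $\delta(h)=\Theta_0(t+h)-\Theta_0(t)$. By (4), $\delta(h)\ge\langle V,h\rangle$ for all $h$. Applying (4) at $\tilde t$ and then at $t$, we also get
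$$\delta(h)\ge\langle V,\tilde t-t\rangle+\langle\tilde V,t+h-\tilde t\rangle\ge\langle\tilde V,h\rangle-2\varepsilon.$$

Since $\tilde G_1=(U+2\tilde Z)/\sqrt5$, we have
$$\tilde V=\tfrac45G_2+\mathbf M\alpha'+\tfrac2{\sqrt5}(Z+\tilde Z),\qquad\alpha'=(-\tfrac35,\tilde x).$$
Let
$$\beta=-\frac{\langle\alpha',\alpha\rangle}{|\alpha|^2}=\frac{3/5-\langle x,\tilde x\rangle}{1+|x|^2}\in[0,1].$$
The vector $\alpha'+\beta\alpha$ lies in $\alpha^\perp$ and has norm at most $|\alpha'|\le1$. Add $\beta$ times the first lower bound on $\delta$ to the second. For all $|h|\le r$, we obtain
$$(1+\beta)\delta(h)\ge\tfrac45\langle G_2,h\rangle-|\mathbf M_0^\top h|-(\eta+1)r-2\varepsilon.\tag{10}$$

**Step 5: conclusion.** On the ball of radius $r$, let $h_0$ minimize $\delta$, and let $h_1$ maximize $\langle G_2,h\rangle-\frac52\delta(h)$. In both cases take the optimizer of least norm. Then $h_0$ depends only on $t$, and $h_1$ depends only on $(t,G_2)$. Put
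$$b=-\delta(h_0)\ge0,\qquad S=\langle G_2,h_1\rangle-\tfrac52\delta(h_1).$$
By (I), $\mathbb E_{\mathbb Q}[S\mid t]=r\,c_\Theta(t,r)$.

Inequality (10) at $h_0$ gives
$$b\le|\langle G_2,h_0\rangle|+|\mathbf M_0^\top h_0|+(\eta+1)r+2\varepsilon.$$
Also $2\delta(h_1)\ge(1+\beta)\delta(h_1)-b$. Using (10) at $h_1$, we conclude that $\frac45S\le R+4\varepsilon$, where
$$R=|\langle G_2,h_0\rangle|+|\mathbf M_0^\top h_0|+|\mathbf M_0^\top h_1|+2(\eta+1)r.$$
By (I),
$$\mathbb E_{\mathbb Q}[R\mid t]\le r\big(3+2\sqrt n+2\mathbb E_{\mathbb Q}[\eta\mid t]\big).$$

Given $t$, consider the three events
$$\varepsilon\le22ar,\qquad S\ge r\,c_\Theta(t,r)-2r,\qquad R\le2\mathbb E_{\mathbb Q}[R\mid t].$$
They fail with probabilities at most $0.2$, $0.25$ and $0.5$, by (5), by Lemma A.1(i) with Chebyshev's inequality, and by Markov's inequality. They therefore have a common outcome. Evaluating $\frac45S\le R+4\varepsilon$ there gives
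$$c_\Theta(t,r(t))\le\mathbf C\big(a+\mathbb E_{\mathbb Q}[\eta\mid t]\big)\qquad\text{for every }t\in\Sigma'.$$
Integrate against $\nu$ and use (9). ∎

### 7.2 From averages to all targets

Halve the weights and add the penalty $\Phi_0=0$ with weight $1/2$. For $j=(m,k)$, where $k\ge1$ is an integer, put
$$\Sigma_j=\{(t,r):c_{\Phi_m}(t,r)\le k\},\qquad q_j=\pi_m2^{-k},\qquad a_j=k+\sqrt{\log(1/\pi_m)}.$$
Then $\sum_jq_j\le1$ and $q_j\ge e^{-a_j^2}$. It suffices to find a finite convex $\Psi$ such that
$$c_\Psi(t,r)\le2C_0a_j\qquad\text{for all }j\text{ and all }(t,r)\in\Sigma_j.\tag{11}$$

**Finitely many constraints.** Let $I$ be a finite set of triples $i=(t_i,r_i,j_i)$ with $(t_i,r_i)\in\Sigma_{j_i}$. Complexities are nonincreasing in $r$, so we may keep only the smallest radius for each pair $(t,j)$.

Let $\omega$ be a probability on $I$. For each $j$ of positive probability, let $\nu_j$ be the conditional law of $t$ given $j$. The sum of these finitely many $q_j$ is less than one. So there is a finitely supported probability $\mu\ge\sum_jq_j\nu_j$ that charges every $t_i$. Proposition 7.1 applies to all the $\nu_j$ with the same $\Theta$, and gives
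$$\sum_i\omega_i\,c_\Theta(t_i,r_i)\le C_0\sum_i\omega_i\,a_{j_i}.\tag{12}$$

Let $\mathcal U\subset\mathbb R^I$ be the set of vectors that dominate $(c_\Theta(t_i,r_i))_i$ for some penalty $\Theta$ finite at all the $t_i$. It is convex by Lemma A.1(ii), and it is upward closed. Suppose that it misses the open set $\{z:z_i<2C_0a_{j_i}\text{ for all }i\}$. A separating functional then has nonnegative coefficients. Normalized, it is a probability $\omega$ that contradicts (12). Hence any finite subfamily of (11) can be satisfied by a penalty.

**All constraints.** For $j_0=(0,\lceil\sqrt p\,\rceil)$ we have $\Sigma_{j_0}=E\times(0,\infty)$. Choose a countable dense subset of each $\Sigma_j$. For $j_0$, use the product of a countable dense set $E'\ni0$ with the positive rationals. Enumerate the resulting constraints, starting with $(t,r,j)=(0,1,j_0)$. Let $\Theta_l$ satisfy the first $l$ of them, normalized so that $\Theta_l(0)=0$.

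Put $\Lambda=2C_0a_{j_0}$. By Lemma A.1(iii), $\Theta_l(f)\ge-\Lambda\max(1,|f|)$ for all $f$. The same lemma gives $\Theta_l(t)\le\Lambda\max(1,|t|)$ for each $t\in E'$ and all large $l$. Every ball lies in the convex hull of finitely many points of $E'$. So on each ball the $\Theta_l$ are eventually uniformly bounded, and hence eventually uniformly Lipschitz.

A subsequence converges locally uniformly to a finite convex function $\Psi$, and the complexities converge with it. The function $c_\Psi$ is continuous on $E\times(0,\infty)$, so (11) follows by density.

**Homogeneous penalties.** Let $\mathcal K$ be the set of finite convex functions that vanish at $0$ and satisfy (11). It is nonempty, convex and closed under locally uniform convergence. Its members are $\Lambda$-Lipschitz, by Lemma A.1(iii) with $r\to0$. Thus $\mathcal K$ is compact.

For $s\ne0$, put $\Psi_s(f)=\Psi(sf)/|s|$. Then $c_{\Psi_s}(t,r)=c_\Psi(st,|s|r)$. Under the homogeneity assumption, each $\Sigma_j$ is invariant under $(t,r)\mapsto(st,|s|r)$. The commuting continuous affine maps $\Psi\mapsto\Psi_s$ therefore preserve $\mathcal K$. By the Markov–Kakutani theorem they have a common fixed point, which is a seminorm. Adding $|\cdot|$ makes it a norm and increases its complexity by at most $1$. ∎

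## 8 Proof of Theorem 2.2

We localize by convexity, as in [12]. Put $a=c_\Psi(f^*,r)+u$ and
$$F'=\{f\in F:\ |f-f^*|\le r,\ \Psi(f)-\Psi(f^*)\le ar\}.$$
By Lemma A.1(iv), $w(F')+u\operatorname{diam}(F')\le3ar$. By Lemma A.4, with probability at least $1-2e^{-u^2}$,
$$\sup_{f\in F'}|(P-P_N)\mathcal L_f|\le\lambda ar/2,$$
where $P_N$ is the empirical measure. We work on this event.

The function $J(f)=P_N\mathcal L_f+\lambda(\Psi(f)-\Psi(f^*))$ is convex, with $J(f^*)=0$ and $J(\hat f)\le0$. Suppose that $\hat f\notin F'$. The segment from $f^*$ to $\hat f$ then contains a point $f\in F'$ with $J(f)\le0$ at which one of the two constraints is tight.

If $\Psi(f)-\Psi(f^*)=ar$, then $J(f)\ge\lambda ar/2>0$. If $|f-f^*|=r$, then Assumption 2.1, Lemma A.1(iii) and (3) give
$$J(f)\ge r^{2\kappa}/A-\tfrac32\lambda ar>0.$$
Both cases are impossible, so $\hat f\in F'$. Finally, $J(\hat f)\le0$ gives $\mathcal E(\hat f)\le\frac32\lambda ar\le r^{2\kappa}/A$. ∎

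## 9 Proofs of Section 3

### 9.1 Proof of Theorem 3.1

Normalize the norm so that $|h|\le\|h\|\le\chi|h|$. Apply Theorem 2.1, with uniform weights, to the norms $\theta\|\cdot\|$, where $\theta$ runs over the powers of two in $[1/\chi,8\sqrt p]$. It suffices to show that, for each $(f,r)$, one of them has complexity at most $12W(f,r)+2$. For $f=0$, the largest $\theta$ gives complexity at most $\mathbb E(|G|-\theta)_+\le1$.

Let $f\ne0$. Put
$$\delta(h)=\|f+h\|-\|f\|,\qquad\mathcal D=\{h:|h|\le r,\ \delta(h)\le0\},\qquad w_0=w(\mathcal D)=rW(f,r).$$
Let $h_0$ minimize $\delta$ on the ball of radius $r$, and put $b=-\delta(h_0)>0$.

Since $0,h_0\in\mathcal D$, we have $w_0\ge|h_0|/\sqrt{2\pi}\ge b/(3\chi)$. If $r\le|f|$, then $b\ge r$ and $w_0\le r\sqrt p$. If $r>|f|$, then $b=\|f\|$ and $w_0\le\|f\|\sqrt p$. In both cases $w_0/b\le\sqrt p$. So one of our values $\theta$ lies in $[4w_0/b,8w_0/b)$.

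The variables $Q=\sup_{h\in\mathcal D}\langle G,h\rangle$ and $Q'=Q-\langle G,h_0\rangle$ are nonnegative with mean $w_0$. With probability at least $1/2$, both are at most $4w_0$. On this event, take $|h|\le r$ and put $s=\delta(h)$.

If $s\le0$, then $\langle G,h\rangle-\theta s\le Q+\theta b\le12w_0$. If $s>0$, then $(bh+sh_0)/(b+s)\in\mathcal D$ by convexity, so
$$\langle G,h\rangle\le Q+sQ'/b\le4w_0+\theta s.$$
The supremum in Definition 2.1 is thus at most $12w_0$ with probability at least $1/2$. Its variance is at most $r^2$, so its mean is at most $12w_0+2r$. ∎

### 9.2 Proof of Proposition 3.1

Let $e_0,\dots,e_M$ be the canonical basis. For $1\le j\le M$, put
$$R_j=M^{j-2M-2},\qquad b_j=M^jR_j,\qquad f_j=(1-b_j)e_0+R_je_j.$$
Take the norm whose unit ball is $B=\operatorname{conv}\{\pm e_0,\pm f_1,\dots,\pm f_M\}$. We have $B\subset2B_2^{M+1}$ and $\|e_j\|\le2/R_1$, so $\log\chi\le\mathbf CM\log M$.

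Fix $j$. Let $y$ satisfy $y_0=M^{-j}$, $y_j=2$, and $|y_i|\le M$ for the other indices. Then $\langle y,f_j\rangle=y_0+R_j$. For $i\ne j$,
$$|\langle y,f_i\rangle|\le y_0-M^{i-j}R_i+MR_i\le y_0+R_j.$$
So every such $y$ is an outer normal to $B$ at $f_j$, and $\langle y,h\rangle\le0$ for every descent direction $h$ there. The expected distance from $G$ to the set of these $y$ is bounded by a universal constant. Hence $W\le\mathbf C$ at every positive multiple of $f_j$. Take $t_j=f_j/(1-b_j)=e_0+R'_je_j$, and note that $R'_j$ increases with $j$.

Let $\Psi$ be finite and convex. By Lemma A.1(v),
$$a:=\max_j\sup_rc_\Psi(t_j,r)=\max_j\mathbb E\operatorname{dist}(G,\partial\Psi(t_j)).$$
Jensen's inequality provides $z^{(j)}\in\partial\Psi(t_j)$ with $|z^{(j)}|\le a$. Let $g$ be the projection of $G$ on $\partial\Psi(t_1)$. For $j\ge2$, monotonicity of the subdifferential gives
$$\langle z^{(j)}-g,\ R'_je_j-R'_1e_1\rangle\ge0,$$
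and therefore $g_j\le2a+|g_1|$. It follows that
$$\max_{2\le j\le M}\langle G,e_j\rangle\le2a+|\langle G,e_1\rangle|+2|G-g|.$$
Taking expectations gives $\mathbf C^{-1}\sqrt{\log M}\le4a+1$. ∎

## A Technical lemmas

**Lemma A.1.** Let $\Phi$ be a penalty finite at $f$. Put $\delta(h)=\Phi(f+h)-\Phi(f)$ and $S(g)=\sup_{|h|\le r}[\langle g,h\rangle-\delta(h)]$.

(i) $S$ is finite and nonnegative, and $\operatorname{Var}S(G)\le r^2$.

(ii) $c_\Phi(f,r)$ is convex in $\Phi$ and nonincreasing in $r$.

(iii) For all $h$, $\delta(h)\ge-c_\Phi(f,r)\max(r,|h|)$.

(iv) For $s\ge0$, $w(\{h:|h|\le r,\ \delta(h)\le s\})\le s+r\,c_\Phi(f,r)$.

(v) Inequality (2) holds, with equality in the limit $r\to0$ if $\Phi$ is finite.

*Proof.* A penalty is bounded below on balls, and $S$ is $r$-Lipschitz. The Gaussian Poincaré inequality gives (i). The supremum $S$ is a supremum of functions linear in $\Phi$, and $\delta(\theta h)\le\theta\delta(h)$ for $0<\theta\le1$. This gives (ii). For $|h|\le r$, (iii) follows by taking expectations in $S(G)\ge\langle G,h\rangle-\delta(h)$, and convexity extends it to all $h$. On the set in (iv), $\langle G,h\rangle\le s+S(G)$.

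For $y\in\partial\Phi(f)$ we have $S(g)\le r|g-y|$, which is (2). If $\Phi$ is finite, then as $r\to0$ the ratio $S(g)/r$ increases to
$$\sup_{|h|\le1}\big[\langle g,h\rangle-\Phi'(f;h)\big]=\operatorname{dist}(g,\partial\Phi(f)).$$
Monotone convergence finishes the proof. ∎

**Lemma A.2.** Let $\gamma$ be the standard Gaussian measure on $E$. Let $\mathcal A\subset E$ and $\varepsilon:\mathcal A\to[0,\infty)$ be semialgebraic. For $z\in\mathcal A$, put
$$\eta(z)=\inf\{|z+\tilde z|:\ \tilde z\in\mathcal A,\ \varepsilon(\tilde z)\le\varepsilon(z)\}.$$
Then $\gamma\{z\in\mathcal A:\eta(z)>u\}\le2e^{-u^2/8}$ for all $u>0$.

*Proof.* Put $q=e^{-u^2/8}$ and $s=\inf\{s':\gamma(\mathcal A\cap\{\varepsilon\le s'\})\ge q\}$. Then $\gamma(\mathcal A\cap\{\varepsilon<s\})\le q$, which settles the case $s=\infty$.

If $s<\infty$, the set $\mathcal A'=\mathcal A\cap\{\varepsilon\le s\}$ has measure at least $q$. Whenever $\varepsilon(z)\ge s$, we have $\eta(z)\le\operatorname{dist}(-z,\mathcal A')$. We use the concentration inequality $\int e^{\operatorname{dist}(z,\mathcal A')^2/4}\,d\gamma(z)\le1/\gamma(\mathcal A')$ of [16] and the symmetry of $\gamma$. They show that this distance exceeds $u$ on a set of measure at most $e^{-u^2/4}/q=q$. ∎

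**Lemma A.3 (Gordon [14]).** Let $H$ be a subset of the unit sphere of $E$, and let $\Gamma:\mathbb R^k\to E$ be a standard Gaussian matrix. For $u>0$, with probability at least $1-e^{-u^2/2}$,
$$\inf_{h\in H}|\Gamma^\top h|\ge\sqrt{k-1}-w(H)-u.$$

**Lemma A.4 ([1, Lemma 8.1]).** There is a universal constant $c_0$ such that, under Assumptions 1.1 and 2.2, the following holds for every $F'\subset F$ and $u>0$. With probability at least $1-2e^{-u^2}$,
$$\sup_{f,g\in F'}|(P-P_N)(\mathcal L_f-\mathcal L_g)|\le\frac{c_0L}{\sqrt N}\big(w(F')+u\operatorname{diam}(F')\big).$$
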